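# A dichotomy for weighted fractional and integral $k$-matching in hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integrality gap of weighted $k$-matching on classes of hypergraphs that are closed under deletion of vertices and edges. On every such class, either the gap is infinite for all $k$, or it is $1+O(\log^2k/\sqrt k)$ for all large $k$. In the second case, for each fixed $\varepsilon>0$, a deterministic polynomial-time algorithm attains $1-\varepsilon$ times the fractional optimum once $k$ exceeds a constant depending only on $\varepsilon$ and the class. This determines the hereditary classes on which the condition $k=\Omega(\log n)$ of Raghavan–Thompson and Srivastav–Stangier can be dropped. We also show that a finite gap for unit weights does not suffice.

*Keywords:* Hypergraph matching; Integrality gap; Hereditary class; Randomized rounding; Derandomization

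## 0. Introduction

Let $H=(V,E)$ be a hypergraph with $n$ vertices, $m$ edges and weights $w:E\to\mathbb R_{\ge0}$. Repeated and empty edges are allowed. A *$k$-matching* is a set of edges that covers no vertex more than $k$ times. We write $M_{\rm opt}$ for the largest weight of a $k$-matching and

$$M_{\rm R}=\max\Big\{\sum_e w(e)x_e:\ \sum_{e\ni v}x_e\le k\ \ (v\in V),\ \ x\in[0,1]^E\Big\}$$

for its fractional counterpart. Srivastav and Stangier [22] ask for which instances the problem can be approximated in polynomial time, and how $M_{\rm opt}$ is related to $M_{\rm R}$. Extending work of Raghavan and Thompson [18] and Raghavan [17], they find deterministically a $k$-matching of weight at least $(1-\varepsilon)M_{\rm R}$, provided that $k\ge24\varepsilon^{-2}\ln n$ and the weights satisfy a mild condition. They leave open what happens for smaller $k$.

Later work gives sufficient conditions of a counting type. If all edges have size at most $r$, then $k=\Omega(\varepsilon^{-2}\log(r/\varepsilon))$ suffices; see [7]. Ene, Har-Peled and Raichel [9] obtain constant factors when every set of edges has only linearly many small traces. A similar condition underlies the results of Chan et al. [6] on weighted set covering.

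We are interested in a condition that is also necessary. A *subhypergraph* arises by deleting vertices and edges, that is, by passing to a submatrix of the incidence matrix. A class is *hereditary* if it is closed under this operation. Let $\Gamma_k(H)$ be the least $g\ge 1$ such that $M_{\rm R}\le gM_{\rm opt}$ in all subhypergraphs of $H$ and for all weights. For a class $\mathcal H$, let $\Gamma_k(\mathcal H)$ be the supremum over its members. Inequalities in the tradition of Aharoni, Erdős and Linial [1] and Füredi, Kahn and Seymour [10] bound the gap for $k=1$. We prove that every constant bound of this kind, at any one value of $k$, implies that the gap tends to 1.

**Theorem** (Theorems 2.3 and 3.1, Corollary 2.4). *For all $k_0,g\ge1$ there is a constant $K$, polynomial in $g$ for fixed $k_0$, with the following property. Suppose that $\Gamma_{k_0}(H)\le g$, $0<\varepsilon<1$ and $K\log^2(2k)\le\varepsilon\sqrt k$.*

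(i) *For all weights, $M_{\rm opt}\ge(1-\varepsilon)M_{\rm R}$. A randomized polynomial-time algorithm attains this bound in expectation, even if the vertices have individual capacities of at least $k$.*

(ii) *For the uniform capacity $k$, a deterministic algorithm attains it in time $(2n)^{O(1/\varepsilon^2)}$ times a polynomial in the input length.*

*Consequently, a hereditary class $\mathcal H$ has either $\Gamma_k(\mathcal H)=\infty$ for all $k$, or $\Gamma_k(\mathcal H)=1+O(\log^2k/\sqrt k)$ for all large $k$.*

No bound on the number of vertices, the edge sizes or the number of traces is assumed. For example, the theorem applies to balanced hypergraphs, which have $\Gamma_1=1$ [5] but may have quadratically many traces of size two. The same conclusions hold if the gap of weighted set covering is bounded on all subhypergraphs. The hypothesis must, however, involve weights: Theorem 4.1 gives a hereditary class with gap at most 13 for unweighted 5-matching and with $\Gamma_k=\infty$ for every $k$.

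The closest earlier results that we know are the following. By [9, Lemma 2.2], an LP-based factor $\alpha$ for 1-matching in all subhypergraphs yields a factor $2\alpha$ for $k$-matching. Pálvölgyi [15] recently deduced a constant gap for weighted covering from hereditary 2-colourability. In neither result does the factor approach 1.

The proof has two parts. Section 1 shows that a finite gap excludes probability measures on traces in which no edge predicts another. This is a weighted transference theorem in the spirit of [8, 21], and we prove it with fingerprints as in the container method [3, 20]. Section 2 deduces that a random half of the edges can be repaired, at small cost, so that no vertex gets much more than half of its load. The repair is the local-ratio method [4], and we round digit by digit as in [12]. Section 3 removes the randomness, and Section 4 treats the role of the weights.

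In algorithmic statements the weights and $\varepsilon$ are rational, and the algorithm may depend on $k_0$ and $g$. We write $\log$ for the logarithm to base 2 and $w(X)=\sum_{e\in X}w(e)$.

## 1. Traces and diffuse measures

The *trace* of a vertex $v$ on $S\subseteq E$ is the set $\{e\in S:v\in e\}$.

**Definition 1.1.** Let $t\ge2$ be an integer and $0<\delta\le1$. We say that $H$ has *property* $A(t,\delta)$ if the following holds for every $S\subseteq E$ and all weights $w\ge0$ on $S$. There is $X\subseteq S$ with $w(X)\ge\delta w(S)$ that contains no trace on $S$ of cardinality exactly $t$.

This property passes to subhypergraphs.

**Lemma 1.2.** (i) *If $\Gamma_{k_0}(H)\le g$, then $H$ has property $A(k_0+1,1/(2g))$.*

(ii) *If the weighted problem of covering all vertices by edges has integrality gap at most $g$ in every subhypergraph where it is feasible, then $H$ has property $A(\lceil2g\rceil,1/2)$.*

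**Proof.** Keep the edges in $S$ and the vertices whose trace on $S$ has exactly $t$ elements. In (i), $x\equiv1/2$ is a fractional $k_0$-matching, and we let $X$ be an optimal $k_0$-matching. In (ii), $x\equiv1/t$ is a fractional cover, and we let $X$ be the complement of an optimal cover. □

Let $L\ge2$, and let $Q$ be a random $L$-element subset of a finite set $\Omega$, with distribution $\nu$. Assume that $u(e)=\operatorname{Prob}(e\in Q)$ is positive for all $e\in\Omega$. We call $\nu$ *$\eta$-diffuse* if

$$\operatorname{Prob}(e,f\in Q)\le\eta\,u(e)\qquad\text{for all } e\ne f .$$

Fix such a $\nu$. Then $\mu=u/L$ is a probability measure on $\Omega$, and we put $\|F\|=\int|F|\,d\mu$. Since $(L-1)u(e)\le\eta\sum_fu(f)=\eta L$, we have $\mu(e)\le\eta$ for all $e$.

Order $\Omega$ by non-increasing $u$. Let $Q_{<e}$ and $Q_{>e}$ be the parts of $Q$ before and after $e$. For $X,C\subseteq\Omega$ and $j\ge0$ define

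$$h_j^{X,C}(e)=\frac1{u(e)L^{j+1}}\sum_{Q\ni e}\nu(Q)\binom{|X\cap Q_{<e}|}{j}\,|C\cap Q_{>e}|\ \in[0,1]. \tag{1}$$

A *fingerprint* is a map $\Phi:\Omega\to\{0,1\}\times\{0,1,-1\}^t$. There are at most $6^t$ non-zero labels, and $\operatorname{supp}\Phi$ is the set of elements that carry one. A family of functions $F_\Phi$ on $\Omega$ is *causal* if $F_\Phi(e)$ depends only on the labels of the predecessors of $e$.

The first lemma shows that the functions (1) can be predicted from a light fingerprint. It combines a subsampling idea of Katz and Trevisan [11] with the perceptron argument [14].

**Lemma 1.3.** *Let $0<\kappa<1$ and $\eta\le(\kappa/6)^{2t+3}/(t^2L)$. There are causal families $\hat h_j^\Phi:\Omega\to[0,1]$, $0\le j<t$, with the following property. For all $X,C_1,\dots,C_t\subseteq\Omega$ some fingerprint $\Phi$ satisfies $\mu(\operatorname{supp}\Phi)\le\kappa$ and $\|h_j^{X,C_{j+1}}-\hat h_j^\Phi\|\le\kappa$ for all $j<t$.*

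**Proof.** Put $q=\kappa/6$ and $h_j=h_j^{X,C_{j+1}}$. Let $Y$ contain each element of $X$ independently with probability $q$, and put $h'_j=q^{-j}h_j^{Y,C_{j+1}}$. Then $\mathbb E h'_j(e)=h_j(e)$.

The number $h_j'(e)$ is an average, over the sets $Q\ni e$, of variables in $[0,q^{-t}]$ that depend only on $Y\cap(Q\setminus\{e\})$. Two independent choices of $Q\ni e$ meet outside $e$ with probability at most $L\eta$. Hence $\operatorname{Var}h'_j(e)\le q^{-2t}L\eta$. By Markov's inequality we can fix $Y$ with

$$\mu(Y)\le\kappa/2,\qquad \sum_j\|h_j-h'_j\|\le3tq^{-t}\sqrt{L\eta}\le\kappa/3 .$$

The first coordinate of $\Phi$ records $Y$.

Fix $j$. For $f$ after $e$ put

$$W(e,f)=\frac{q^{-j}}{L^{j+1}}\sum_{Q\ni e,f}\nu(Q)\binom{|Y\cap Q_{<e}|}{j},$$

and put $W(e,f)=0$ otherwise. Then $W(e,f)\le q^{-t}\eta\,u(f)$ and $\sum_fW(e,f)\le q^{-t}u(e)$. Give $\mathbb R^\Omega$ the inner product $\langle a,b\rangle=\sum_fu(f)a(f)b(f)$, and define $a_e(f)=W(e,f)/u(f)$. With $\omega=q^3/t$ and $z^*=1_{C_{j+1}}$ we have

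$$\langle a_e,z^*\rangle=u(e)h'_j(e),\qquad\langle a_e,a_e\rangle\le q^{-2t}\eta\,u(e)\le\omega u(e).$$

Start with $z=0$ and go through $\Omega$ in order. At $e$, predict the value $\langle a_e,z\rangle/u(e)$. If it differs from $h'_j(e)$ by more than $\kappa/3$, call $e$ a *mistake*. In that case let $\sigma$ be the sign of $\langle a_e,z^*-z\rangle$, record $\sigma$ in the coordinate of $\Phi(e)$ reserved for $j$, and add $\sigma\kappa a_e/(3\omega)$ to $z$.

Each mistake decreases $\langle z-z^*,z-z^*\rangle$ by at least $\kappa^2u(e)/(9\omega)$. Initially this quantity is at most $L$. So the mistakes have $\mu$-measure at most $9\omega/\kappa^2=\kappa/(24t)$.

Let $\hat h_j^\Phi(e)$ be the prediction, truncated to $[0,1]$. It is computed from the labels before $e$ by a rule that does not involve $X$ or the $C_i$. This rule defines a causal family on all fingerprints. For the fingerprint just constructed, $\|h_j-\hat h_j^\Phi\|\le\kappa/3+\kappa/3+\kappa/(24t)\le\kappa$ and $\mu(\operatorname{supp}\Phi)\le\kappa/2+\kappa/24$. □

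Causality matters because light elements can be far more numerous than heavy ones. It allows a separate union bound in each weight class. A similar summation over weight classes appears in [15].

**Lemma 1.4.** *Let $0<\xi<1$, $\eta\le\xi^2/16$ and $\kappa\le\xi^2/\ln(16\cdot6^t/\xi^2)$. Let $\hat C_\Phi\subseteq\Omega$ be sets whose indicator functions form a causal family. Let $S$ contain each element independently with probability $p$. With probability at least $3/4$, all $\Phi$ with $\mu(\operatorname{supp}\Phi)\le\kappa$ satisfy*

$$\mu(S\cap\hat C_\Phi)\le p\,\mu(\hat C_\Phi)+8\xi .$$

**Proof.** Let $\theta_i=2^{-i}$ and $\Omega_i=\{e:\theta_i/2<\mu(e)\le\theta_i\}$, and let $\Omega_{\le i}$ be the union of the $\Omega_{i'}$ with $i'\le i$. All sums below run over the non-empty classes. We have

$$\sum_i\theta_i\le\xi^2/4,\qquad\sum_i\theta_i|\Omega_i|\le2,\qquad\sum_i\theta_i|U\cap\Omega_{\le i}|\le4\mu(U)\quad(U\subseteq\Omega).$$

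Put $\beta=\xi^{-1}\ln(16\cdot6^t/\xi^2)$. Let $Z_i$ be the positive part of

$$\max_\Phi\Big[\sum_{e\in\Omega_i\cap\hat C_\Phi}\frac{\mu(e)}{\theta_i}\,(1_S(e)-p)-\beta\,|\operatorname{supp}\Phi\cap\Omega_{\le i}|\Big].$$

By causality, the bracket depends only on the restriction of $\Phi$ to $\Omega_{\le i}$. Summing over these restrictions and using Hoeffding's lemma gives

$$\mathbb E\exp(\xi Z_i)\le1+\exp(\xi^2|\Omega_i|/8)\,(1+\xi^2/16)^{|\Omega_{\le i}|}.$$

By Jensen's inequality, $\mathbb EZ_i\le1/\xi+\xi|\Omega_i|/8+\xi|\Omega_{\le i}|/16$. Hence $\mathbb E\sum_i\theta_iZ_i\le\xi$, and $\sum_i\theta_iZ_i\le4\xi$ with probability at least $3/4$. In that event

$$\mu(S\cap\hat C_\Phi)-p\mu(\hat C_\Phi)\le4\xi+4\beta\kappa\le8\xi. \qquad\square$$

**Theorem 1.5.** *For all $t\ge2$ and $0<\delta\le1$ there are an integer $L\ge t/\delta$ and a number $\eta>0$ with the following property. If $\nu$ is an $\eta$-diffuse distribution on $L$-sets, then there is a non-empty $S\subseteq\Omega$ such that every $X\subseteq S$ with $u(X)\ge\delta u(S)$ contains a set $Q\cap S$ with $\nu(Q)>0$ and $|Q\cap S|=t$. For fixed $t$, both $L$ and $1/\eta$ are polynomially bounded in $1/\delta$.*

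*In particular, if $H$ has property $A(t,\delta)$, then for no $S_0\subseteq E$ do the traces on $S_0$ support such a distribution.*

**Proof.** Define, in this order,

$$\beta_0=\frac\delta{10},\qquad\gamma_j=\frac{\beta_j^2}{12t},\qquad\beta_{j+1}=\frac{\delta\gamma_j}{40t}\quad(0\le j<t),$$

$$L=\lceil4t/\gamma_{t-1}\rceil,\qquad p=\frac{\beta_t}{4tL},\qquad\xi=\frac{p\delta}{100},$$

$$\kappa=\min\Big\{\frac{\xi p^t\gamma_{t-1}}t,\ \frac{\xi^2}{\ln(16\cdot6^t/\xi^2)}\Big\},\qquad\eta=\frac{(\kappa/6)^{2t+3}}{t^2L}.$$

With the families of Lemma 1.3 put

$$\hat F_\Phi=\sum_{j<t}\frac{\hat h_j^\Phi}{p^j\gamma_j},\qquad\hat C_\Phi=\{e:\hat F_\Phi(e)\le1/2\}.$$

*Choice of $S$.* Sample $S$ with probability $p$. By Markov's inequality, with probability at least $3/4$ we have

$$\mathbb E_Q\binom{|S\cap Q|}j\le4t(pL)^j\quad(0\le j<t),\qquad(t+1)\,\mathbb E_Q\binom{|S\cap Q|}{t+1}\le4t(pL)^{t+1}. \tag{2}$$

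By Chebyshev's inequality, $\mu(S)<p/2$ has probability at most $4\eta/p\le1/4$. So we can fix $S$ satisfying (2), $\mu(S)\ge p/2$ and the conclusion of Lemma 1.4.

Let $X\subseteq S$ contain no $t$-element set $Q\cap S$ with $\nu(Q)>0$. It suffices to show that $\mu(X)<p\delta/2$.

*A small set containing most of $X$.* Put $C_t=\Omega$. For $j=t-1,\dots,0$ put

$$h_j=h_j^{X,C_{j+1}},\qquad C_j=\{e\in C_{j+1}:h_j(e)\le p^j\gamma_j\}.$$

For a $j$-set $J\subseteq X\cap Q$, let $r_j(Q,J)$ count the elements of $C_j\cap Q$ that come after all elements of $J$. For $0\le j\le t$ define

$$A_j=(pL)^{-j}\,\mathbb E_Q\sum_{J\subseteq X\cap Q,\ |J|=j}r_j(Q,J)/L .$$

Directly from (1),

$$A_0=\mu(C_0),\qquad\int_Xh_j\,d\mu=p^{j+1}A_{j+1}\quad(0\le j<t). \tag{3}$$

We claim that $A_j\le\beta_j$ for all $j$. If $|X\cap Q|\ge t$, then $|S\cap Q|\ge t+1$ by the assumption on $X$. Hence $\binom{|X\cap Q|}t\le(t+1)\binom{|S\cap Q|}{t+1}$, and (2) gives $A_t\le4tpL=\beta_t$.

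For $j<t$, the inclusion $C_j\subseteq C_{j+1}$ gives

$$(pL)^{-j}\,\mathbb E_Q\sum_J\binom{r_j(Q,J)}2L^{-2}\le p^{-j}\int_{C_j}h_j\,d\mu\le\gamma_j .$$

We have $r^2\le2\binom r2+L$ for $r\le L$. So the Cauchy–Schwarz inequality and (2) yield

$$A_j^2\le4t\,(2\gamma_j+4t/L)\le12t\gamma_j=\beta_j^2 .$$

This proves the claim.

Put $F=\sum_{j<t}h_j/(p^j\gamma_j)$. Then $\{F\le1\}\subseteq C_0$, so (3) and the claim give

$$\mu\{F\le1\}\le\delta/10,\qquad\int_XF\,d\mu\le p\sum_{j<t}\beta_{j+1}/\gamma_j=p\delta/40 .$$

*Comparison with $S$.* Lemma 1.3 provides $\Phi$ with $\mu(\operatorname{supp}\Phi)\le\kappa$ and $\|F-\hat F_\Phi\|\le\xi$. By Markov's inequality,

$$\mu(\hat C_\Phi)\le\delta/10+2\xi,\qquad\mu(X\setminus\hat C_\Phi)\le\mu(X\cap\{F>1/4\})+4\xi\le p\delta/10+4\xi .$$

Lemma 1.4 now gives

$$\mu(X)\le\mu(X\setminus\hat C_\Phi)+\mu(S\cap\hat C_\Phi)\le p\delta/5+14\xi<p\delta/2 .$$

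For the last assertion of the theorem, note that if $Q$ is a trace on $S_0$ and $S\subseteq S_0$, then $Q\cap S$ is a trace on $S$. So $S$ with the weights $u$ would violate $A(t,\delta)$. □

## 2. Randomized approximation

In this section and the next, $H$ has property $A(t,\delta)$. Take $L$ and $\eta$ from Theorem 1.5 and put

$$\tau=\frac\eta{10L^2},\qquad c=\lceil48L^3/\tau\rceil .$$

If every subset of $U\subseteq E$ is a trace on $U$, then $A(t,\delta)$ with unit weights gives $|U|<t/\delta\le c$. By the Sauer–Shelah lemma [19], a set of at most $D$ edges therefore carries at most $(D+1)^c$ different traces.

The next lemma says that a large measure on traces must have substantial overlaps. The overlaps can be found inside prescribed parts $B$ of the traces.

**Lemma 2.1.** *Let $S\subseteq E$, $w\ge0$, $\zeta>0$ and $c\le b\le D$. Let $\nu$ be a finite measure on the pairs $\pi=(P,B)$, where $P$ is a trace on $S$, $|P|\le D$, $B\subseteq P$ and $|B|=b$. Say that $(P',B')$ is* near *$(P,B)$ if $|B\cap P'|\ge b/c$. Suppose that for every $\pi=(P,B)$ of positive measure and every $e\in B$,*

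$$\nu\{(P',B')\text{ near }\pi:\ e\in B'\}\le\zeta w(e).$$

*Then the total measure satisfies $|\nu|\le\zeta\exp(cD/b)\,w(S)$.*

**Proof.** Suppose not. Let $S_0$ contain each edge of $S$ independently with probability $p=L/b\le1/2$. Put $Q_\pi=S_0\cap B$, and call $\pi$ *active* if $S_0\cap P\subseteq B$. In that case $Q_\pi$ is a trace on $S_0$.

Being active is independent of $Q_\pi$ and has probability at least $\exp(-2LD/b)$. Let $a>0$ be the expected measure of the active pairs. Since $c\ge2L+32L/\tau$, our supposition implies

$$2\zeta w(S)/\tau\le a/(16L). \tag{4}$$

Let $N(e)$ be the measure of the active pairs with $e\in Q_\pi$, and let $I=\sum_eN(e)$. Then $\mathbb EI=La$.

For an active $\pi$ and $e\in Q_\pi$, consider the active pairs $\pi'$ with $e\in Q_{\pi'}$ and $|Q_\pi\cap Q_{\pi'}|\ge2$. We say that $(\pi,e)$ is of *type 1* if those that are near $\pi$ have measure greater than $\tau N(e)/2$. It is of *type 2* if those that are not near $\pi$ do.

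Type 1 implies $N(e)<2\zeta w(e)/\tau$. By (4), the sum of $\nu(\pi)$ over all $(\pi,e)$ of type 1 is at most $a/(16L)$.

For type 2, fix $\pi=(P,B)$ and $e\in B$. Condition on $e\in S_0$ and on a value of $S_0\setminus B$ for which $\pi$ is active. Call $(P',B')$ a *candidate* if it is not near $\pi$, $e\in B'$ and $(S_0\setminus B)\cap P'\subseteq B'$. Say that a candidate is *hit* if $S_0$ meets $(B\cap P')\setminus\{e\}$. This has probability at most $L/c$.

Let $M$ be the measure of the candidates and $Z$ the measure of those that are hit. A candidate that is not hit is active, so $N(e)\ge M-Z$. Every pair counted in the definition of type 2 is a candidate that is hit. Thus type 2 implies $Z>\tau(M-Z)/2$, and hence $Z>\tau M/3$. By Markov's inequality this has probability at most $3L/(c\tau)\le1/(16L^2)$. So the expected sum of $\nu(\pi)$ over all $(\pi,e)$ of type 2 is at most $a/(16L)$.

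The binomial variable $|Q_\pi|$ has mode $L$ and is less than $2L$ with probability at least $1/2$. It therefore equals $L$ with probability at least $1/(4L)$. Let $\nu^*$ be the restriction of $\nu$ to the active pairs with $|Q_\pi|=L$ for which no $(\pi,e)$ is of either type. Then $\mathbb E|\nu^*|\ge a/(8L)$, and we can fix $S_0$ with $|\nu^*|>I/(10L^2)$. By construction,

$$\nu^*\{\pi:e,f\in Q_\pi\}\le\tau N(e)\qquad\text{for all }e\ne f.$$

As long as there is an edge $e$ for which the pairs with $e\in Q_\pi$ have positive measure less than $N(e)/(10L^2)$, delete these pairs. The total loss is at most $I/(10L^2)$, so a non-zero measure remains. After normalization, its image under $\pi\mapsto Q_\pi$ is a distribution on $L$-element traces on $S_0$. It is $\eta$-diffuse because $10L^2\tau=\eta$. This contradicts Theorem 1.5. □

Put $\Delta(0)=0$ and $\Delta(r)=13c^2\lceil\sqrt r\rceil\lceil\log2r\rceil^2$ for $r\ge1$.

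**Algorithm HALVE**

*Input.* A set $S\subseteq E$, weights $w$ and an integer $\lambda\ge2$.

(1) (Sampling) Choose $R\subseteq S$ uniformly at random. Set $Y:=R$ and $w':=w$.

(2) (Repair) While some trace $P$ on $S$ has $|P\cap Y|>|P|/2+\Delta(|P|)+\lambda$, do the following. Set $C:=P\cap Y$ and $y(P,C):=\min_{e\in C}w'(e)$. Subtract $y(P,C)$ from $w'(e)$ for all $e\in C$. Remove from $Y$ one edge of $C$ with $w'(e)=0$.

(3) Output $Y$.

The loop runs at most $|S|$ times, and at the end every trace satisfies

$$|P\cap Y|\le|P|/2+\Delta(|P|)+\lambda. \tag{5}$$

**Lemma 2.2.** $\mathbb E\,w(R\setminus Y)\le w(S)/\lambda$.

**Proof.** The pairs $(P,C)$ met in step (2) satisfy

$$\sum_{C\ni e}y(P,C)\le w(e)\quad(e\in S),\qquad w(R\setminus Y)\le\sum y(P,C)\,|C| . \tag{6}$$

They all have $|P|>2\lambda$. Fix a power of two $D=2^\ell>2\lambda$ and consider the pairs with $D/2<|P|\le D$.

*Good traces.* Let $P'$ be a trace on $S$ with $|P'|\le D$. A *piece* of $P'$ is a set

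$$(P'\cap P_0)\setminus(P_1\cup\dots\cup P_r),$$

where $P_0,\dots,P_r$ are traces on $S$ and $0\le r<c\ell$. There are at most $c\ell(D+1)^{c^2\ell}\le\exp(2c^2\ell^2)$ pieces of $P'$.

Put $\Lambda=20c^2\ell^2$. For a power of two $b$ with $c\sqrt D<b\le D$, call $P'$ *$b$-good* if each of its pieces $Z$ satisfies

$$|Z\cap R|\le|Z|/2+\sqrt{|Z|\Lambda D/(2b)} .$$

Otherwise call it *$b$-bad*. Put $\zeta=\exp(-9c^2\ell^2D/b)$. By Hoeffding's inequality a given piece fails with probability at most $\exp(-\Lambda D/b)$, so $P'$ is $b$-bad with probability at most $\zeta^2$. With Section 3 in mind, we use only

$$\operatorname{Prob}(P'\text{ is }b\text{-bad})\le2\zeta^2 . \tag{7}$$

*Covering $C$ by good traces.* Given $(P,C)$, start with $C'=C$ and repeat the following while $|C'|\ge2c\sqrt D$. Let $b$ be the power of two with $b\le|C'|<2b$. Choose a $b$-good trace $P_i$ with $|P_i|\le D$ and $|C'\cap P_i|\ge b/c$, and remove $P_i$ from $C'$. If there is no such trace, we say that the pair is *stuck at $b$*.

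There are at most $\ell$ values of $b$, and at most $c$ steps are made with each of them.

We claim that every pair gets stuck. Suppose that $(P,C)$ does not. The sets $Z_i=(P\cap P_i)\setminus(P_1\cup\dots\cup P_{i-1})$ are disjoint subsets of $P$, and $Z_i$ is a piece of $P_i$. We have

$$|C|-|P|/2\le2c\sqrt D+\sum_i\big(|C\cap Z_i|-|Z_i|/2\big).$$

A positive term has $|Z_i|<2|C\cap Z_i|$. Since $C\subseteq R$, such a term is at most $\sqrt{|C\cap Z_i|\Lambda D/b}$. Over the steps with a given $b$, the numbers $|C\cap Z_i|$ sum to less than $2b$. By Cauchy–Schwarz, these steps contribute at most $\sqrt{2c\Lambda D}$. Altogether,

$$|C|-|P|/2\le2c\sqrt D+\ell\sqrt{2c\Lambda D}\le9c^2\ell^2\sqrt D\le\Delta(|P|).$$

This contradicts the condition in step (2), and the claim follows.

*Stuck pairs have small measure.* Fix $b$. For each pair stuck at $b$, choose a $b$-element subset $B$ of the final set $C'$, and move the mass $y(P,C)$ to $(P,B)$. This defines a measure $y_R$. Let $\bar y$ be its expectation over $R$. By (6), both measures give mass at most $w(e)$ to the pairs with $e\in B$.

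Call an edge $e$ *spoiled* by $R$ if

$$\bar y\{(P',B'):e\in B',\ P'\text{ is }b\text{-bad for }R\}>\zeta w(e).$$

By (7) and Markov's inequality, this has probability at most $2\zeta$. So the pairs whose set $B$ contains a spoiled edge have expected $y_R$-measure at most $2\zeta w(S)$. Let $\nu\le\bar y$ be the expectation of the remaining part of $y_R$.

Suppose that $\nu(P,B)>0$. Then for some $R$ the pair $(P,B)$ comes from a stuck pair, and $B$ has no spoiled edge. For this $R$, every $(P',B')$ near $(P,B)$ has a $b$-bad trace $P'$, because otherwise the covering could have continued. Hence $\nu$ satisfies the hypothesis of Lemma 2.1, and

$$|\bar y|\le\big(2+\exp(cD/b)\big)\zeta\,w(S)\le D^{-3}w(S).$$

Finally we sum over $b$ and $D$ and use (6):

$$\mathbb E\,w(R\setminus Y)\le\sum_{D=2^\ell>2\lambda}\ell\cdot D\cdot D^{-3}w(S)\le w(S)/\lambda .\qquad\square$$

We now allow an integer capacity $k_v\ge k$ at each vertex $v$, and we let $M_{\rm R}$ refer to these capacities.

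**Algorithm ROUND**

*Input.* $H$, $w$, the capacities and $\varepsilon$.

(1) (LP-relaxation) Compute an optimal fractional solution $\tilde x$.

(2) (Scaling) Put $i_0=\lceil\log(mk)\rceil$. Obtain $x$ by rounding the entries of $(1-\varepsilon/2)\tilde x$ down to multiples of $2^{-i_0}$.

(3) (Rounding) For $i=i_0,\dots,1$, let $S$ be the set of edges for which $2^ix_e$ is odd. Run HALVE with $\lambda_i=\lceil\sqrt{2^ik}\rceil$. Add $2^{-i}$ to $x_e$ for $e\in Y$, and subtract $2^{-i}$ for $e\in S\setminus Y$.

(4) Output $x\in\{0,1\}^E$.

**Theorem 2.3.** *There is a constant $K=K(t,\delta)$, polynomial in $1/\delta$ for fixed $t$, with the following property. Let $H$ have property $A(t,\delta)$, let $0<\varepsilon<1$, and let $K\log^2(2k)\le\varepsilon\sqrt k$. Then ROUND runs in polynomial time, always respects the capacities, and has expected weight at least $(1-\varepsilon)M_{\rm R}$.*

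**Proof.** Suppose that the load $\sum_{e\ni v}x_e$ is at most $k_v$ before round $i$. Then the trace of $v$ on $S$ has at most $2^ik_v$ elements. By (5), the round increases the load by at most

$$2^{1-i}\big(\Delta(2^ik_v)+\lambda_i\big)\le2^{2-i}\Delta(2^ik_v).$$

The sum of these bounds over all $i\ge1$ is

$$O\big(c^2\sqrt{k_v}\,\log^2(2k_v)\big)=O\big(c^2k_v\log^2(2k)/\sqrt k\big).$$

Let $K\ge40$ be a sufficiently large absolute multiple of $c^2$. Then the sum is at most $\varepsilon k_v/4$. The initial load is at most $(1-\varepsilon/2)k_v$, so by induction the load never exceeds $k_v$.

Write $w(x)=\sum_e w(e)x_e$. A single edge is feasible, so $\max_ew(e)\le M_{\rm R}$. Hence $w(x)\ge(1-\varepsilon/2-1/k)M_{\rm R}$ after step (2).

In round $i$ the weight changes by $2^{-i}(2w(Y)-w(S))$. Lemma 2.2 gives $\mathbb Ew(Y)\ge(1/2-1/\lambda_i)w(S)$, and $2^{-i}w(S)\le w(x)$. So the round keeps, in expectation, at least the fraction $1-2/\lambda_i$ of the weight. Since $\sum_i2/\lambda_i\le5/\sqrt k$, the expected final weight is at least

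$$(1-5/\sqrt k)(1-\varepsilon/2-1/k)M_{\rm R}\ge(1-\varepsilon)M_{\rm R}.$$

The running time is that of one linear program and $i_0$ calls of HALVE. □

Lemma 1.2(i) and Theorem 2.3 give the dichotomy.

**Corollary 2.4.** *Let $\mathcal H$ be a hereditary class. Then either $\Gamma_k(\mathcal H)=\infty$ for every $k$, or $\Gamma_k(\mathcal H)=1+O(\log^2k/\sqrt k)$ for all sufficiently large $k$. The second case holds if and only if there are $t$ and $\delta$ such that all members of $\mathcal H$ have property $A(t,\delta)$.*

**Remark.** By Lemma 1.2(ii), the second case holds whenever weighted set covering has bounded integrality gap on $\mathcal H$. It also holds if, for some fixed $t$ and $r$, every set $S$ of edges in a member of $\mathcal H$ can be $r$-coloured with no monochromatic trace of size $t$. The heaviest colour class then verifies $A(t,1/r)$.

## 3. A derandomized algorithm

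We use two standard tools.

(D1) Given $n$ sets of size at most $r$, the method of conditional probabilities finds in polynomial time a $\pm1$ colouring of the ground set whose sum on each set has absolute value $O(\sqrt{r\ln2n})$ [2, 17].

(D2) Given $T$ and $\delta_0>0$, one can list a multiset of vectors in $\{0,1\}^m$ such that any $T$ coordinates of a random member are within statistical distance $\delta_0$ of the uniform distribution. The time is polynomial in $m$, $2^T$ and $1/\delta_0$ [13].

**Theorem 3.1.** *Under the assumptions of Theorem 2.3, let all capacities equal $k$. Then a $k$-matching of weight at least $(1-\varepsilon)M_{\rm R}$ can be found deterministically. For fixed $t$ and $\delta$, the time is $(2n)^{O(1/\varepsilon^2)}$ times a polynomial in the input length.*

**Proof.** Put $T=\lceil c_1\varepsilon^{-2}\log 2n\rceil$, where $c_1$ is a large absolute constant. We modify step (3) of ROUND. As before, the traces in round $i$ have at most $2^ik$ elements as long as all loads are at most $k$.

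If $2^ik>T$, apply (D1) to the traces on $S$, and let $Y$ be the heavier colour class. No weight is lost, and each load grows by $O(k\sqrt{\ln(2n)/(2^ik)})$. Over all such rounds these bounds form a geometric series, with sum at most $\varepsilon k/4$.

If $2^ik\le T$, every trace has at most $T$ elements. The proof of Lemma 2.2 uses the distribution of $R$ only through (7), and the event in (7) depends only on $R\cap P'$. The values of $D$ that occur are less than $2T$, and $b>c\sqrt D$. Hence

$$\zeta^2\ge\exp(-18c\,\ell^2\sqrt D)\ge c_22^{-T},$$

where $c_2\in(0,1]$ depends only on $c$.

Draw $R$ from the multiset of (D2) with $\delta_0=c_22^{-T}$. Then (7) holds, and so does Lemma 2.2. Also $\delta_0\le1/\lambda_i$, so $\mathbb Ew(R)\ge(1/2-1/\lambda_i)w(S)$. We run the repair step for every $R$ in the multiset and keep the heaviest output. This gives a set $Y$ with (5) and $w(Y)\ge(1/2-2/\lambda_i)w(S)$.

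As in Theorem 2.3, the rounds of this second kind increase each load by at most $\varepsilon k/4$ in total. So all loads stay at most $k$. The final weight is at least

$$(1-10/\sqrt k)(1-\varepsilon/2-1/k)M_{\rm R}\ge(1-\varepsilon)M_{\rm R}.$$

The time bound follows from $2^T=(2n)^{O(1/\varepsilon^2)}$. □

## 4. The role of the weights

In [22] the weighted and the unweighted problem have essentially the same guarantee. On hereditary classes they can behave quite differently. Our example uses rapidly growing layers, as in the construction of Pyber, Rödl and Szemerédi [16].

**Theorem 4.1.** *There is a hereditary class $\mathcal H$ on which unweighted 5-matching satisfies $M_{\rm R}\le13M_{\rm opt}$, while $\Gamma_k(\mathcal H)=\infty$ for every $k$.*

**Proof.** Fix integers $L,d\ge2$. Put $d_a=d^{2^{L-a}}$ for $a=1,\dots,L$, and let $n$ be a large multiple of $d_1$. Take disjoint classes $E_1,\dots,E_L$ of edges with $|E_a|=n/d_a$. Each class is at least twice as large as the preceding one, and $|E|\le2n/d\le n$. Put each of $n$ vertices into one random edge of each class, all choices being uniform and independent.

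For $r\ge1$ let $a(r)$ be the first index with $|E_a|>r$, if there is one. With positive probability the following statements both hold.

(a) No two edges share three vertices.

(b) For every $r$ and every set $M$ of at most $r$ edges from the classes after $a(r)$, fewer than $2r$ vertices lie in four or more edges of $M$.

Indeed, (a) fails with probability at most $n^3L^2(d_1/n)^4$, which tends to 0. In (b), the classes after $a(r)$ have $d_a\le\sqrt{n/r}$. The degree of a vertex in $M$ is thus a sum of independent indicators with mean at most $\sqrt{r/n}$. It is at least 4 with probability at most $(r/n)^2/24$. So (b) fails with probability at most

$$\sum_r\Big(\frac{\mathrm en}r\Big)^r\Big(\frac{\mathrm en}{2r}\cdot\frac{r^2}{24n^2}\Big)^{2r}\le\sum_{r\ge1}100^{-r}<\frac12 .$$

Fix such a hypergraph $H_{L,d}$ for all $L$ and $d$, and let $\mathcal H$ consist of all their subhypergraphs.

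*Unit weights.* Consider a subhypergraph of $H_{L,d}$ whose largest 5-matching has $r\ge1$ edges. The classes with at most $r$ edges contain at most $2r$ edges in total. Among the edges of the subhypergraph in the other classes, take an inclusion-maximal 5-matching $M$. Then $|M|\le r$.

A vertex of degree 5 in $M$ lies in at least four edges of $M$ from the classes after $a(r)$. By (b) there are fewer than $2r$ such vertices. Every edge not yet accounted for contains one of them. Hence $M_{\rm R}\le2r+r+5\cdot2r=13r$.

*General weights.* Given $t$ and $\delta$, take $L$ and $\eta$ from Theorem 1.5, and let $d\ge8/\eta$. As long as some non-empty edge of $H_{L,d}$ has fewer than $d/4$ vertices, delete these vertices from the hypergraph. At most $|E|d/4\le n/2$ vertices are deleted.

By (a), the trace on $E$ of a uniformly chosen remaining vertex has an $(8/d)$-diffuse distribution on $L$-sets. So $H_{L,d}$ does not have property $A(t,\delta)$. Since $t$ and $\delta$ were arbitrary, Lemma 1.2(i) gives $\Gamma_k(\mathcal H)=\infty$ for all $k$. □

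## 5. Concluding remarks

(a) The second case of Corollary 2.4 can only be asserted for large $k$. Hypergraphs of maximum degree 2 have $\Gamma_k=1$ for $k\ge2$. They have $\Gamma_1=\infty$, because they encode the stable set problem in graphs.

(b) Our constant $K$ is large and grows very quickly with $k_0$. For unrestricted hypergraphs the theorem therefore does not replace the bound $k\ge24\varepsilon^{-2}\ln n$ of [22]. Does $k=O(k_0/\varepsilon^2)$ suffice whenever $\Gamma_{k_0}(H)\le2$? We also do not know whether the factor $\log^2k$ can be removed.

(c) The randomized algorithm is polynomial for all admissible $\varepsilon$, whereas the exponent of the deterministic one depends on $\varepsilon$. It would be interesting to remove this dependence, and to extend Theorem 3.1 to individual capacities.
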